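\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\stddev}{stddev}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{P}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\eps}{\epsilon}
\newcommand{\bs}[1]{\boldsymbol{#1}}

\title{Quantum data analysis without discretization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $m$ measurements of a $d$-dimensional state, given in advance, each with finitely many real outcomes. They need not commute. We show that $O(\log^2 m)$ copies of the state suffice to find an approximate median of every outcome distribution. The bound does not depend on $d$, or on the number or magnitude of the outcomes. Hence any $m$ real-valued estimators can share their quantum data at an overhead of $O(\log^2 m)$, and $O(\log^2(m/\eps)/\eps^2)$ copies determine all $m$ cumulative distribution functions to within $\eps$. For differentially private algorithms, a bound independent of the number of outcomes is known to be impossible even when $m=1$. We also obtain uniform convergence over semialgebraic classes of bounded complexity, for all $m$ measurements at once, with the same dependence on $m$. The main ingredient is a new inequality for the pretty good measurement, proved using triangular truncation. Our results concern copy complexity only.
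\end{abstract}

\section{Introduction}

Classical data can be used more than once. Suppose each of $m$ real-valued estimators is accurate with probability $2/3$ when run on $n_0$ draws from an unknown distribution. Running them all on the same $O(\log m)$ batches and taking medians makes them all accurate together. This requires no knowledge of an estimator's range or of the scale of its error. One sample can even answer infinitely many questions. For random variables $\bs V_1,\dots,\bs V_m$, a sample of size $O((\log m)/\eps^2)$ determines $\Pr[\bs V_i\le t]$ to within $\eps$ for all $i$ and all real $t$ \cite{Mas90}. Vapnik--Chervonenkis theory \cite{VC71} extends this from half-lines to halfspaces, ellipsoids and other parametric classes.

Now let the data be copies of a quantum state $\rho\in\CC^{d\times d}$, and let $\bs V_i$ be the outcome of a measurement $\mathcal M_i$. Performing one measurement can destroy the data needed by the others. The best understood case is Aaronson's Shadow Tomography problem \cite{Aar18}, in which one estimates the probabilities of $m$ events. B\u{a}descu and O'Donnell \cite{BO24} solved it with $\widetilde O((\log^2 m)(\log d)/\eps^4)$ copies. For constant failure probability, this has since been improved to
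\[
 \min\bigl\{\,O((\log m)\sqrt{\log d}/\eps^3),\quad O((\log^2 m)/\eps^2)\,\bigr\}.
\]
The first bound is due to Chen, O'Donnell, Pelecanos and Wright \cite{COPW26}. The second was found independently by Grewal, Pelecanos, Spilecki, Tang and Wright \cite{GPSTW26} and by Jeronimo, Huang and Liu \cite{JHL26}.

These bounds count events. If each $\mathcal M_i$ has $K$ outcomes, then there are $mK$ events of the form $\bs V_i\le t$, and the second bound becomes $O(\log^2(mK)/\eps^2)$. A generic observable has $K=d$, so the dependence on the number of qubits returns. One can avoid it by giving each measurement its own copies, at a cost at least linear in $m$. We know of no earlier bound that is polylogarithmic in $m$ and independent of $K$ and $d$.\footnote{Gong and Aaronson \cite{GA23} study learning the $m$ outcome distributions in total variation distance. There a linear dependence on $K$ is necessary even classically.}

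There is a reason to suspect that no such bound exists. Quantum data reuse has been understood through classical theories of \emph{stable} algorithms: Differential Privacy in \cite{AR19}, and Adaptive Data Analysis in \cite{BO24,COPW26}. Thresholds are the standard example on which private statistics falls short of ordinary statistics. Privately estimating one distribution function on $K$ points requires $\Omega(\log^*K)$ samples \cite{BNSV15}; see also \cite{ALMM19}. Measurements that are gentle on product states are private \cite{AR19}, so they inherit this lower bound.

We show that noncommutativity does not impose this cost. Quantum data can be reused for tasks that have no private solution.

\subsection{Our work}

Throughout, $d$ is finite, every measurement has finitely many outcomes, $m\ge2$, and $0<\eps,\delta<\frac12$. The measurements are given in advance. None of our upper bounds depends on $d$ or on the number of outcomes.

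\subsubsection{Median Search}

A \emph{real measurement} is a measurement whose outcomes are real numbers. A number $c$ is a \emph{$\gamma$-median} of a random variable $\bs V$ if
\[
 \Pr[\bs V\le c]\ge\tfrac12-\gamma
 \qquad\text{and}\qquad
 \Pr[\bs V\ge c]\ge\tfrac12-\gamma .
\]

\paragraph{Quantum Median Search problem:}
\emph{Given $\delta$, real measurements $\mathcal M_1,\dots,\mathcal M_m$, and copies of an unknown state $\rho$, output numbers $c_1,\dots,c_m$. Except with probability $\delta$, every $c_i$ should be a $0.1$-median of the outcome of $\mathcal M_i$ on $\rho$.}

\begin{theorem}\label{thm:median}
Quantum Median Search can be solved with $O(\log m\cdot\log(m/\delta))$ copies of $\rho$.
\end{theorem}

A $0.1$-median belongs to every interval of probability greater than $0.6$. Applying the theorem to the state $\rho^{\otimes n_0}$ therefore gives a quantum form of the principle we started with.

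\begin{corollary}\label{cor:reuse}
Let $\mathcal M_1,\dots,\mathcal M_m$ be real measurements on $n_0$ copies. Suppose the outcome of $\mathcal M_i$ on $\rho^{\otimes n_0}$ lies in an interval $I_i$ with probability at least $2/3$. Then $O(n_0\log m\cdot\log(m/\delta))$ copies suffice to output a point of every $I_i$, except with probability $\delta$. The algorithm needs no information about the intervals.
\end{corollary}

\subsubsection{An order inequality for the pretty good measurement}

The proof rests on the following statement about the pretty good measurement (PGM), whose definition is recalled in Section~\ref{sec:quantum}. We write $a\lesssim b$ when $a\le Cb$ for a universal constant $C$.

\begin{theorem}\label{thm:order}
Let $(\rho_x)$ be finitely many states with prior $(p_x)$. Draw $\bs x\sim p$, and let $\bs y$ be the result of measuring $\rho_{\bs x}^{\otimes n}$ with the PGM of the ensemble $(p_x,\rho_x^{\otimes n})$. Fix any real measurement, and let $F_x$ be the distribution function of its outcome on $\rho_x$. Then for all real thresholds $(\tau_x)$ and every $1$-Lipschitz $\phi:[0,1]\to\RR$,
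\[
 \bigl|\E\,\phi(F_{\bs y}(\tau_{\bs x}))-\E\,\phi(F_{\bs x}(\tau_{\bs x}))\bigr|\lesssim n^{-1/8}.
\]
\end{theorem}

The PGM does not depend on the real measurement, so one outcome $\bs y$ serves all measurements. For a \emph{fixed} threshold, a bound of this kind follows from the mean-squared-error theorem of Mishra, Lami and Wilde \cite{MLW26}, which builds on \cite{BK02}. The analyses in \cite{GPSTW26,JHL26} handle a finite list of events and pay for the logarithm of its length. In Theorem~\ref{thm:order} the threshold depends arbitrarily on the unknown state, at no cost.

The reason is that the conditions $F_y(\tau_x)\ge\alpha$ select a triangular set of entries in a matrix indexed by $(y,x)$. Keeping only those entries can increase the operator norm by an unbounded factor. It increases the Schatten $4$-norm by only a constant factor. We find an exact formula for the error of the PGM in which only the latter norm is needed.

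\subsubsection{Applications: distribution functions and uniform convergence}

Our first application strengthens the dimension-free Shadow Tomography theorem of \cite{GPSTW26,JHL26} in two ways.

\begin{theorem}\label{thm:cdf}
Each of the following can be done with failure probability at most $\delta$.
\begin{enumerate}
\item Given $m$ real measurements with distribution functions $F_1,\dots,F_m$ on $\rho$, output functions $\widehat F_i$ with $\sup_t|\widehat F_i(t)-F_i(t)|\le\eps$ for all $i$, using
\[
 O\!\left(\frac{\log(m/\eps)\,\log(m/(\eps\delta))}{\eps^2}\right)\text{ copies.}
\]
\item Given Hermitian $A_1,\dots,A_m$ of arbitrary norm, estimate every $\tr(\rho A_i)$ to within $\eps\cdot\stddev_\rho[A_i]$, using $O(\log m\cdot\log(m/\delta)/\eps^2)$ copies. The standard deviations need not be known.
\end{enumerate}
\end{theorem}

Next we allow more parameters. A family of sets $(C_\theta)_{\theta\in\RR^\kappa}$ has \emph{complexity} $(\kappa,s,D)$ if, for each point $z$, the condition $z\in C_\theta$ is determined by the signs of $s$ real polynomials in $\theta$ of degree at most $D$. The polynomials may depend arbitrarily on $z$. Write $P_i$ for the outcome distribution of $\mathcal M_i$ on $\rho$.

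\begin{theorem}[Optimization]\label{thm:erm}
For each of $m$ measurements, let $(C_{i,\theta})_\theta$ be a family of sets of outcomes, of complexity $(\kappa,s,D)$. Put $\ell=\kappa\log(2\kappa sD/\eps)$. Using
\[
 O\!\left((\kappa\ell+\log m)\,(\kappa\ell+\log(m/\delta))\left(\frac{\kappa^2\ell^2}{\eps}+\frac1{\eps^2}\right)\right)
\]
copies, one can output $\theta_1,\dots,\theta_m$ such that, except with probability $\delta$, we have $P_i(C_{i,\theta_i})\ge\sup_\theta P_i(C_{i,\theta})-\eps$ for all $i$.
\end{theorem}

\begin{theorem}[Uniform convergence]\label{thm:uniform}
Let $\mathcal M_1,\dots,\mathcal M_m$ have outcomes in $\RR^r$. For $\theta\in\RR^\kappa$, let $C_\theta\subseteq\RR^r$ be defined by a fixed Boolean condition on the signs of $s$ polynomials of degree at most $D$ in $(z,\theta)$. Using
\[
 \poly(r,\kappa,\log(2sD),1/\eps)\cdot\log m\cdot\log(m/\delta)
\]
copies, one can output finite lists $w_1,\dots,w_m$ of points of $\RR^r$ with the following property, except with probability $\delta$. For every $i$ and every $\theta$, the fraction of $w_i$ lying in $C_\theta$ is within $\eps$ of $P_i(C_\theta)$.
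\end{theorem}

Thus one batch of quantum data yields a synthetic classical data set for each measurement. That data set answers every query in the class, for example every halfspace or every ellipsoid. This extends Corollary~\ref{cor:reuse} to estimators with values in $\RR^r$ (Corollary~\ref{cor:convex}). Some dependence on $r$ is unavoidable there: for large $r$, Appendix~\ref{app:lower} gives $m$ estimators that each succeed with certainty on one copy, but together require $m$ copies.

\paragraph{Limitations.}
Our measurements come from the minimax theorem, and we do not claim that they can be implemented efficiently. The gap between $\log^2m$ and the classical $\log m$ remains, as it does in \cite{GPSTW26,JHL26}. We do not know whether Theorem~\ref{thm:uniform} holds for every class of bounded VC dimension.

\section{Preliminaries}

\subsection{Classical sampling and sign patterns}

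Distribution functions are right-continuous. Note that the $\gamma$-medians of a random variable form an interval.

\begin{fact}[Dvoretzky--Kiefer--Wolfowitz inequality \cite{Mas90}]\label{fact:dkw}
The empirical distribution function $G$ of $N$ independent draws from $F$ satisfies $\Pr[\sup_t|G(t)-F(t)|>\eta]\le2e^{-2N\eta^2}$.
\end{fact}

\begin{fact}[\cite{VC71,BEHW89}]\label{fact:vc}
Suppose a family of sets induces at most $g$ subsets on any $2N$ points. Draw $N$ independent points from a finitely supported distribution.
\begin{enumerate}
\item If $N\ge8/\eta$, then except with probability $2g\,2^{-\eta N/2}$, every set in the family of probability greater than $\eta$ contains a sample point.
\item If $N\ge2/\eta^2$, then except with probability $4g\,e^{-\eta^2N/8}$, every set in the family has empirical frequency within $\eta$ of its probability.
\end{enumerate}
\end{fact}

\begin{fact}[\cite{BPR06,Ren92}]\label{fact:rag}
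The following hold with universal constants.
\begin{enumerate}
\item For $k$ polynomials of degree at most $D$ on $\RR^\kappa$, there is a partition of $\RR^\kappa$ into at most $(C_0kD)^\kappa$ connected sets on each of which all $k$ signs are constant.
\item Consider a condition on $w\in\RR^q$ of the form ``for all $\theta\in\RR^\kappa$, the signs of $k$ given polynomials of degree at most $D$ in $(w,\theta)$ satisfy a given Boolean condition''. It is determined by the signs of $(2kD)^{O(\kappa q)}$ polynomials in $w$ of degree $(2kD)^{O(\kappa)}$.
\end{enumerate}
\end{fact}

\subsection{Quantum measurements}\label{sec:quantum}

A measurement is a finite family of positive semidefinite matrices $M(v)$ summing to $\Id$. On the state $\rho$, outcome $v$ has probability $\tr(\rho M(v))$. An \emph{event} is a matrix $B$ with $0\le B\le\Id$.

For an ensemble $(p_x,\rho_x^{\otimes n})$, put $\sigma_x=p_x\rho_x^{\otimes n}$ and $S=\sum_x\sigma_x$. Its \emph{pretty good measurement} has elements $S^{-1/2}\sigma_yS^{-1/2}$, completed arbitrarily on the kernel of $S$. Powers of a positive semidefinite matrix are always taken on its support. The true label and the outcome have joint distribution
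\begin{equation}\label{eq:pgm}
 \Pr[\bs x=x,\ \bs y=y]=\tr(\sigma_xS^{-1/2}\sigma_yS^{-1/2}).
\end{equation}

As in \cite{HW12,GPSTW26,JHL26}, we pass from priors to worst-case inputs by minimax.

\begin{fact}\label{fact:minimax}
Consider measurements on a fixed finite-dimensional space, with a fixed finite outcome set. Let each instance of a problem assign them a loss that is affine in the measurement. Suppose that for every finitely supported prior on instances, some measurement has expected loss at most $\delta$. Then some measurement has loss at most $\delta$ on every instance.
\end{fact}

For finitely many instances this is the minimax theorem. The general case follows because the set of measurements is compact.

\subsection{Schatten norms and triangular truncation}

Let $\|Y\|_p$ be the $\ell_p$ norm of the singular values of a possibly rectangular matrix $Y$. We use H\"older's inequality in the form
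\begin{equation}\label{eq:holder}
 |\tr(Y^\dagger WZ)|\le\|Y\|_4\|W\|_2\|Z\|_4 .
\end{equation}
We also use Riesz--Thorin interpolation for Schatten norms \cite{Sim05}. A linear map between matrix spaces that has norm at most $a$ for $\|\cdot\|_2$, and at most $b$ for $\|\cdot\|_8$, has norm at most $a^{1/3}b^{2/3}$ for $\|\cdot\|_4$.

Suppose $(Q_\omega)$ and $(\Pi_z)$ are families of orthogonal projectors summing to $\Id$ on the output and input spaces of $Y$. For a real function $g$, write
\[
 g\circ Y=\sum_{\omega,z}g(\omega,z)\,Q_\omega Y\Pi_z .
\]

\begin{theorem}[Macaev; see \cite{GK70,Dav88}]\label{thm:macaev}
For $1<p<\infty$ there is a constant $C_p$, depending only on $p$, such that $\|g\circ Y\|_p\le C_p\|Y\|_p$ whenever $g(\omega,z)=1[\alpha_\omega\le\beta_z]$ for real numbers $\alpha_\omega,\beta_z$.
\end{theorem}

The theorem is usually stated for the block upper triangular part of a square matrix. To get this form, view $Y$ as a corner of a matrix on the direct sum of its two spaces, and group and order the blocks by their labels.

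\section{An order inequality for the pretty good measurement}

We prove Theorem~\ref{thm:order} after two lemmas. The first compares a matrix with its absolute value. Such comparisons are classical in operator theory \cite{AY81,Dav88}. The particular form below splits the singular values evenly between two factors.

\begin{lemma}\label{lem:identity}
Let $R=UX$ be a polar decomposition, where $X=\sqrt{R^\dagger R}$. For real $t$, put $Z_t=X^{1/2-it}$ and $Y_t=UZ_t$. Let $A$ and $B$ be Hermitian matrices on the input and output spaces of $R$, respectively. Then
\[
 R^\dagger BR-XAX=\int_\RR \Re\bigl[Y_t^\dagger(BR-RA)Z_t\bigr]\,d\mu(t),
\]
where $\Re W=(W+W^\dagger)/2$ and $d\mu(t)=dt/\cosh(\pi t)$ is a probability measure.
\end{lemma}

\begin{proof}
Write $R=\sum_as_a|u_a\rangle\langle v_a|$ with all $s_a>0$. Both sides are supported on the span of the $v_a$. Put $A_{ab}=\langle v_a|A|v_b\rangle$, $B_{ab}=\langle u_a|B|u_b\rangle$, and
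\[
 E_{ab}=\langle u_a|BR-RA|v_b\rangle=s_bB_{ab}-s_aA_{ab}.
\]
Since $A$ and $B$ are Hermitian, $E_{ab}+\overline{E_{ba}}=(s_a+s_b)(B_{ab}-A_{ab})$. The Fourier transform $\int e^{iut}\,d\mu(t)=1/\cosh(u/2)$ gives
\[
 \int s_a^{1/2+it}s_b^{1/2-it}\,d\mu(t)=\frac{2s_as_b}{s_a+s_b}.
\]
So the $(a,b)$ entry of the right side is
\[
 \frac{s_as_b}{s_a+s_b}\,(E_{ab}+\overline{E_{ba}})=s_as_b(B_{ab}-A_{ab}),
\]
which is the $(a,b)$ entry of the left side.
\end{proof}

The second lemma cuts a matrix into $J+1$ strips. Bounding each strip separately would give a factor of order $J$ in part~1. All we need is a smaller power.

\begin{lemma}\label{lem:strips}
Attach a distribution function $G_\omega$ to each row block $\omega$, and a real number $\tau_z$ to each column block $z$. For an integer $J\ge1$, put
\[
 a(\omega,z)=\lfloor JG_\omega(\tau_z)\rfloor,\qquad T_jY=1[a=j]\circ Y\quad(0\le j\le J).
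\]
Assume each $G_\omega$ comes from a finitely supported distribution. Then for every $Y$:
\begin{enumerate}
\item $\sum_j\|T_jY\|_4^2\lesssim J^{2/3}\|Y\|_4^2$.
\item $\|\phi(a/J)\circ Y\|_4\lesssim\|Y\|_4$ for every $1$-Lipschitz $\phi$ with $\phi(0)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $1\le j\le J$ let $q_j(\omega)=\min\{t:G_\omega(t)\ge j/J\}$. Then $a(\omega,z)\ge j$ exactly when $q_j(\omega)\le\tau_z$. By Theorem~\ref{thm:macaev}, the map $\Delta_jY=1[a\ge j]\circ Y$ has norm at most $C_p$ for $\|\cdot\|_p$. Part~2 follows from
\[
 \phi(a/J)\circ Y=\sum_{j=1}^J\bigl(\phi(j/J)-\phi((j-1)/J)\bigr)\Delta_jY,
\]
since the absolute values of the coefficients sum to at most $1$.

For part~1, consider the map that sends $Y$ to the block diagonal matrix $\bigoplus_jT_jY$. The strips are disjoint, so this map preserves $\|\cdot\|_2$. We have $T_j=\Delta_j-\Delta_{j+1}$, where $\Delta_0$ is the identity and $\Delta_{J+1}=0$. So for $\|\cdot\|_8$ the map has norm at most $2C_8(J+1)^{1/8}$. Interpolation gives
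\[
 \Bigl(\sum_j\|T_jY\|_4^4\Bigr)^{1/4}\lesssim J^{1/12}\|Y\|_4 .
\]
By Cauchy--Schwarz, $\sum_j\|T_jY\|_4^2\lesssim J^{1/2}J^{1/6}\|Y\|_4^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
We may assume $\phi(0)=0$. We compare the PGM with a second experiment, which applies the given real measurement to each of the $n$ copies. Let $\bs\omega$ be the resulting list of outcomes. Write $M(\omega)$ for the measurement element of a list $\omega$, and $G_\omega$ for its empirical distribution function.

\paragraph{One matrix for both experiments.}
Let $R$ be the block matrix whose $(\omega,x)$ block is $\sqrt{M(\omega)}\sqrt{\sigma_x}$. Let $Q_\omega$ and $\Pi_x$ project onto its row and column blocks. Then
\begin{equation}\label{eq:Rblocks}
 \|Q_\omega R\Pi_x\|_2^2=\Pr[\bs x=x,\ \bs\omega=\omega],\qquad\|R\|_2=1 .
\end{equation}
The $(y,x)$ block of $R^\dagger R$ is $\sqrt{\sigma_y}\sqrt{\sigma_x}$. Hence the $(y,x)$ block of $X=\sqrt{R^\dagger R}$ is $\sqrt{\sigma_y}S^{-1/2}\sqrt{\sigma_x}$: the matrix with these blocks is positive semidefinite and has the right square. By \eqref{eq:pgm},
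\begin{equation}\label{eq:Xblocks}
 \|\Pi_yX\Pi_x\|_2^2=\Pr[\bs x=x,\ \bs y=y].
\end{equation}
The matrices of Lemma~\ref{lem:identity} satisfy $\|Y_t\|_4^4=\|Z_t\|_4^4=\tr X^2=1$.

\paragraph{A formula for the error.}
Let $J=\lceil n^{3/8}\rceil$. With $z$ ranging over the labels of the states, define
\[
 g(\omega,z)=\phi\bigl(\lfloor JG_\omega(\tau_z)\rfloor/J\bigr),\qquad
 f(y,z)=\phi\bigl(\lfloor JF_y(\tau_z)\rfloor/J\bigr).
\]
Rounding changes $\phi$ by at most $1/J$, and $\E|G_{\bs\omega}(\tau_{\bs x})-F_{\bs x}(\tau_{\bs x})|\le n^{-1/2}$. It therefore suffices to show $|\beta|\lesssim n^{-1/8}$, where
\[
 \beta=\E\,g(\bs\omega,\bs x)-\E\,f(\bs y,\bs x).
\]
Put $B_z=\sum_\omega g(\omega,z)Q_\omega$ and $A_z=\sum_yf(y,z)\Pi_y$. By \eqref{eq:Rblocks} and \eqref{eq:Xblocks},
\[
 \beta=\sum_z\tr\bigl(\Pi_z(R^\dagger B_zR-XA_zX)\bigr).
\]
Apply Lemma~\ref{lem:identity} to each term. Since $\sum_zB_zY_t\Pi_z=g\circ Y_t$ and $\sum_zA_zZ_t\Pi_z=f\circ Z_t$, we get
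\begin{equation}\label{eq:formula}
 \beta=\int\Re\Lambda_t(R)\,d\mu(t),\qquad
 \Lambda_t(W)=\tr\bigl((g\circ Y_t)^\dagger WZ_t\bigr)-\tr\bigl(Y_t^\dagger W(f\circ Z_t)\bigr).
\end{equation}
Call a pair $(\omega,x)$ \emph{close} if $\sup_u|G_\omega(u)-F_x(u)|\le1/J$. Split $R=R_{\rm close}+R_{\rm far}$ by blocks accordingly. As $\Lambda_t$ is linear, we can bound the two parts separately.

\paragraph{The far blocks.}
By \eqref{eq:Rblocks} and Fact~\ref{fact:dkw}, $\|R_{\rm far}\|_2^2\le2e^{-2n/J^2}$. So \eqref{eq:holder} and Lemma~\ref{lem:strips}(2) give $|\Lambda_t(R_{\rm far})|\lesssim e^{-n/J^2}$.

\paragraph{The close blocks.}
Let $T_j$ and $T'_k$ be the strip maps of Lemma~\ref{lem:strips} for the families $(G_\omega)$ and $(F_x)$, respectively. Each family of maps sums to the identity, so
\[
 \Lambda_t(R_{\rm close})=\sum_{j,k}\bigl(\phi(j/J)-\phi(k/J)\bigr)
 \tr\bigl((T_jY_t)^\dagger R_{\rm close}\,T'_kZ_t\bigr).
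\]
Expand the $(j,k)$ trace in blocks. It can be nonzero only if, for some close pair $(\omega,x)$ and some single $z$,
\[
 \lfloor JG_\omega(\tau_z)\rfloor=j\qquad\text{and}\qquad\lfloor JF_x(\tau_z)\rfloor=k .
\]
This forces $|j-k|\le1$. The terms with $j=k$ have coefficient zero. By \eqref{eq:holder}, Cauchy--Schwarz and Lemma~\ref{lem:strips}(1),
\[
 |\Lambda_t(R_{\rm close})|\le\frac1J\sum_{|j-k|=1}\|T_jY_t\|_4\,\|T'_kZ_t\|_4\lesssim J^{-1/3}.
\]
Both bounds are uniform in $t$. Thus \eqref{eq:formula} gives $|\beta|\lesssim J^{-1/3}+e^{-n/J^2}\lesssim n^{-1/8}$.
\end{proof}

\subsection{The consequence for medians}

\begin{corollary}\label{cor:propose}
There is a universal constant $n_1$ with the following property. In the setting of Theorem~\ref{thm:order} with $n=n_1$, let $c(y)$ be an outcome value that is a $0$-median for $F_y$. Then $c(\bs y)$ is a $0.04$-median for $F_{\bs x}$ with probability at least $0.99$.
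\end{corollary}

\begin{proof}
Let $\tau_x$ be the largest outcome value with $F_x(\tau_x)<0.46$, or a number below all outcomes if there is no such value. Let $\phi(u)=\max\{u-0.46,0\}$, so that $\phi(F_x(\tau_x))=0$. If $F_x(c(y))<0.46$, then $c(y)\le\tau_x$, and hence $\phi(F_y(\tau_x))\ge0.04$. By Theorem~\ref{thm:order} and Markov's inequality, this has probability $O(n_1^{-1/8})$. The other inequality in the definition of a median follows in the same way after negating the outcomes, which does not change the PGM.
\end{proof}

\section{Median Search}

In this section we prove Theorem~\ref{thm:median}.

\subsection{Preliminary reductions}

\paragraph{Reduction to a known prior.}
Our answer for $\mathcal M_i$ will always be one of its outcome values, so there are finitely many possible outputs. By Fact~\ref{fact:minimax}, we may assume that the state is $\rho_{\bs x}$, with $\bs x$ drawn from a known, finitely supported prior.

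\paragraph{Checking a proposed median.}
Corollary~\ref{cor:propose} proposes medians that are good on average over $\bs x$. For a rare state, its proposals might always be bad. We therefore combine it with a weak check that is valid for every state. The check is a version of the constant-error step in \cite{GPSTW26,JHL26}. We claim no novelty for it, and prove the form we need in Appendix~\ref{app:vote}.

\begin{lemma}\label{lem:vote}
For any events $B_1,\dots,B_m$ and any $k\ge1$, there is a measurement on $k$ copies with outcome $\bs b\in\{0,1\}^m$ such that, for every $\rho$ and every $i$,
\[
 \bigl|\Pr[\bs b_i=1]-\tr(\rho B_i)\bigr|\le\sqrt{\frac{\ln(2m)}{2k}} .
\]
\end{lemma}

\begin{corollary}\label{cor:check}
Given $\mathcal M_1,\dots,\mathcal M_m$ and numbers $c_1,\dots,c_m$, there is a measurement on $O(\log m)$ copies that accepts or rejects each $c_i$. For every state and every $i$:
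\begin{enumerate}
\item If $c_i$ is a $0.04$-median, it is accepted with probability at least $0.99$.
\item If $c_i$ is not a $0.1$-median, it is accepted with probability at most $0.01$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $B_i$ be the event that, when $\mathcal M_i$ is applied to $n_2$ copies, at least $0.43n_2$ outcomes are at most $c_i$ and at least $0.43n_2$ are at least $c_i$. For a large enough constant $n_2$, Hoeffding's inequality shows that $B_i$ has probability at least $0.995$ in case~1 and at most $0.005$ in case~2. Apply Lemma~\ref{lem:vote} to $\rho^{\otimes n_2}$, with $k=O(\log m)$ chosen to make the error at most $0.005$.
\end{proof}

\subsection{The main algorithm (proof of Theorem~\ref{thm:median})}

As in \cite{JHL26}, we repeat a PGM while updating the prior. Let $L$ be the least odd integer that is at least $10\ln(2m/\delta)$.

\begin{center}
\fbox{\parbox{0.92\textwidth}{
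For $t=1,\dots,L$, using fresh copies in every step:
\begin{enumerate}
\item Compute the posterior distribution of $\bs x$ given all outcomes so far.
\item Measure $n_1$ copies with the PGM for this posterior, obtaining $\bs y_t$. For each $i$, let $\bs c_{t,i}$ be an outcome value that is a $0$-median of $\mathcal M_i$ on $\rho_{\bs y_t}$.
\item Run the check of Corollary~\ref{cor:check} on $\bs c_{t,1},\dots,\bs c_{t,m}$.
\end{enumerate}
For each $i$, output the median of $\bs c_{1,i},\dots,\bs c_{L,i}$.
}}
\end{center}

The algorithm uses $O(L\log m)$ copies. The checks influence it only through the posterior.

Fix $i$, and call a proposal $\bs c_{t,i}$ \emph{bad} if it is not a $0.1$-median for the true state. Every bad proposal is of one of two kinds:
\begin{itemize}
\item[(R)] it is rejected;
\item[(A)] it is bad and accepted.
\end{itemize}
We bound the two counts using different conditionings.

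For (R), condition on the outcomes of the earlier rounds. Then $\bs x$ is distributed according to the posterior in step~1. By Corollary~\ref{cor:propose} and Corollary~\ref{cor:check}(1), the proposal is rejected with probability at most $0.02$. Whether it is rejected is determined by the outcomes up to round $t$. So the Azuma--Hoeffding inequality applies, and (R) occurs in at least $L/4$ rounds with probability at most $e^{-2(0.23)^2L}\le e^{-L/10}$.

For (A), condition on the earlier outcomes \emph{and on $\bs x$}. By Corollary~\ref{cor:check}(2), the conditional probability of (A) is at most $0.01$. Whether (A) occurs is determined by $\bs x$ and the outcomes up to round $t$. So (A) also occurs in at least $L/4$ rounds with probability at most $e^{-L/10}$.

Take a union bound over $i$. Except with probability $2me^{-L/10}\le\delta$, every $i$ has fewer than $L/2$ bad proposals. The $0.1$-medians form an interval, so the median of the proposals is then a $0.1$-median. \qed

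\section{Distribution functions and uniform convergence}

\subsection{Distribution functions and unbounded observables}

\begin{proof}[Proof of Theorem~\ref{thm:cdf}]
For part~1, let $L=\lceil2/\eps\rceil$. By Fact~\ref{fact:dkw}, there is $n_0=O(1/\eps^2)$ such that the empirical distribution function $G_i$ of $n_0$ outcomes of $\mathcal M_i$ is uniformly within $\eps/2$ of $F_i$ with probability at least $2/3$. On that event, for $1\le j\le L$, the statistic $\min\{t:G_i(t)\ge j/L\}$ lies in the interval
\[
 I_{ij}=\{c:\ F_i(c)\ge j/L-\eps/2\ \text{ and }\ F_i(c^-)\le j/L+\eps/2\}.
\]
Here $F_i(c^-)$ is the left limit. Apply Corollary~\ref{cor:reuse} to these $mL$ statistics to get points $c_{ij}\in I_{ij}$.

Given $t$, let $j$ be the largest index with $c_{ij}\le t$, or $0$ if there is none, and set $\widehat F_i(t)=j/L$. Then $F_i(t)\ge j/L-\eps/2$. If $j<L$, then $t<c_{i,j+1}$, so $F_i(t)\le(j+1)/L+\eps/2$. If $j=L$, then $F_i(t)\le j/L$ trivially. Hence $|\widehat F_i(t)-F_i(t)|\le\eps$.

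For part~2, measure $A_i$ on $n_0=\lceil3/\eps^2\rceil$ copies and average the results. By Chebyshev's inequality, the average is within $\eps\cdot\stddev_\rho[A_i]$ of $\tr(\rho A_i)$ with probability at least $2/3$. Now apply Corollary~\ref{cor:reuse}.
\end{proof}

\subsection{Optimization over a parametric class}

We fix the parameters one at a time, solving one-dimensional problems at each stage. This strategy is used for private learning of halfspaces in \cite{BMNS19}. In our setting, Median Search instances can be run together at a cost polylogarithmic in their number. So we can afford to keep exponentially many partial assignments.

\begin{lemma}\label{lem:cut}
Suppose each of $m$ measurements on $N$ copies outputs a set $\bs E_i\subseteq\RR$ of at most $\Gamma$ points, where $\Gamma\ge1$. Let $T=\lceil17\ln(1+\Gamma)\rceil$. Using
\[
 O\bigl(NT\,(T+\log m)(T+\log(m/\delta))\bigr)
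\]
copies, one can output sets $K_i\subseteq\RR$ of fewer than $2^T$ points with the following property, except with probability $\delta$. For every $i$ and every connected component $I$ of $\RR\setminus K_i$, we have $\Pr[\bs E_i\cap I\ne\emptyset]\le1/2$, where $\bs E_i$ is a fresh outcome.
\end{lemma}

\begin{proof}
Start with $K_i=\emptyset$ and perform $T$ rounds. In each round, define a real measurement for every $i$ and every current component $I$. If $\bs E_i\cap I$ has $k\ge1$ points, its outcome $\bs V$ is the $\lceil k/2\rceil$th smallest of them. Otherwise $\bs V$ is chosen by a fair coin from two dummy values, one below and one above all possible points of $\bs E_i$.

Solve Median Search for these at most $m2^T$ measurements, on fresh copies of $\rho^{\otimes N}$, with failure probability $\delta/T$. Whenever the answer $c$ for $(i,I)$ lies in $I$, add it to $K_i$. The cost is as stated. Assume from now on that all rounds succeed.

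Suppose $\Pr[\bs E_i\cap I\ne\emptyset]>1/2$. Then each dummy value has probability less than $1/4$. So the $0.1$-median $c$ lies strictly between the dummy values, and each of the events
\[
 \{\bs E_i\cap I\ne\emptyset,\ \bs V\ge c\},\qquad
 \{\bs E_i\cap I\ne\emptyset,\ \bs V\le c\}
\]
has probability at least $0.15$. In particular $c\in I$. On the first event, at most $\lfloor k/2\rfloor$ of the $k$ points lie strictly to the left of $c$. On the second, at most $\lfloor k/2\rfloor$ lie strictly to the right.

Let $\Phi(I)=\E\ln(1+|\bs E_i\cap I|)$. Since $1+\lfloor k/2\rfloor\le\frac23(1+k)$ for $k\ge1$, both new components $I'$ satisfy
\[
 \Phi(I')\le\Phi(I)-0.15\ln(3/2)<\Phi(I)-0.06 .
\]
If a final component were hit with probability greater than $1/2$, the same would hold for all its ancestors. Its value of $\Phi$ would then be less than $\ln(1+\Gamma)-0.06T<0$, which is impossible.
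\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:erm}]
We build a finite cover of each class and then search it. All $i$ are treated together, and we drop $i$ from the notation. Put
\[
 \dist(\theta,\theta')=P(C_\theta\,\triangle\,C_{\theta'}),\qquad\eta=\eps/(2\kappa).
\]
Call a sample of $N$ outcomes \emph{faithful} if any two sets $C_\theta,C_{\theta'}$ that agree on it satisfy $\dist(\theta,\theta')\le\eta$. By Fact~\ref{fact:rag}(1), the symmetric differences induce at most $(2C_0NsD)^{2\kappa}$ subsets on $2N$ points. By Fact~\ref{fact:vc}(1), for some $N=O(\kappa\ell/\eps)$ a random sample is faithful with probability at least $3/4$.

For a prefix $a\in\RR^j$, let $\Theta(a)$ be the set of parameter vectors beginning with $a$. Suppose $j<\kappa$. Given a sample of $N$ outcomes, use Fact~\ref{fact:rag}(1) to partition $\Theta(a)$ into connected cells, on each of which $C_\theta$ contains the same sample points. Each cell projects to an interval in coordinate $j+1$. Let $\bs E_a$ be the set of finite endpoints of these intervals. It is the outcome of a measurement on $N$ copies, and it has at most $\Gamma=2(C_0NsD)^\kappa$ points.

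Begin with the empty prefix. At each of $\kappa$ levels, apply Lemma~\ref{lem:cut} to all current prefixes at once, with failure probability $\delta/(2\kappa)$. This gives a set $K_a$ for each prefix $a$. The \emph{children} of $a$ are obtained by appending each point of $K_a$, and one chosen point from each component of $\RR\setminus K_a$. There are at most $2^{T+1}$ children, where $T=O(\ell)$.

Assume every application of the lemma succeeds. We claim that every $\theta\in\Theta(a)$ is within distance $\eta$ of a member of $\Theta(a')$, for some child $a'$. This is clear if $\theta_{j+1}\in K_a$. Otherwise, let $I$ be the component containing $\theta_{j+1}$, and let $c$ be its chosen point. With probability at least $1/4$, a fresh sample is faithful and has $\bs E_a\cap I=\emptyset$. Fix such a sample. The projection of the cell containing $\theta$ meets $I$ and has no endpoint in $I$, so it contains $I$. That cell therefore contains some $\theta'$ with $\theta'_{j+1}=c$. Faithfulness gives $\dist(\theta,\theta')\le\eta$, proving the claim.

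By the triangle inequality, every $\theta$ is within distance $\kappa\eta=\eps/2$ of one of the at most $2^{(T+1)\kappa}$ full-length vectors. Use Theorem~\ref{thm:cdf}(2) to estimate $P(C_\theta)$ to within $\eps/4$ for all these vectors, with failure probability $\delta/2$. The vector with the largest estimate is within $\eps$ of optimal.

The logarithm of the number of prefixes is always $O(\kappa\ell+\log m)$. Hence the total number of copies is
\[
 O\bigl((\kappa\ell+\log m)(\kappa\ell+\log(m/\delta))\,(\kappa NT+1/\eps^2)\bigr),
\]
and $\kappa NT=O(\kappa^2\ell^2/\eps)$.
\end{proof}

\subsection{Synthetic data}

A cover does not by itself give uniform estimates, because we may not know which of its members is close to a given set. Instead, we optimize over the synthetic data set itself.

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Identify a list of points with its empirical distribution, and write
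\[
 \dist(P,P')=\sup_\theta|P(C_\theta)-P'(C_\theta)| .
\]
Let $\bs u$ be a list of $N$ independent outcomes of $\mathcal M_i$. By Facts~\ref{fact:vc}(2) and~\ref{fact:rag}(1), for some $N=O(\kappa\log(2\kappa sD/\eps)/\eps^2)$ we have $\dist(\bs u,P_i)\le\eps/3$ with probability at least $0.9$. Call such a list \emph{typical}.

For $w\in\RR^{rN}$, define a set of lists by
\[
 C'_w=\{u:\dist(w,u)\le2\eps/3\}.
\]
If $w$ is typical, then $\Pr[\bs u\in C'_w]\ge0.9$. Conversely, if $\Pr[\bs u\in C'_w]\ge0.8$, then $C'_w$ contains a typical list, and so $\dist(w,P_i)\le\eps$. It therefore suffices to apply Theorem~\ref{thm:erm}, with accuracy $0.1$, to the state $\rho^{\otimes N}$ and the family $(C'_w)$.

It remains to bound the complexity of this family. For fixed $u$, the condition $u\in C'_w$ says that for all $\theta$, the signs of $2Ns$ polynomials in $(w,\theta)$ satisfy a Boolean condition. By Fact~\ref{fact:rag}(2), the family has complexity $(rN,s',D')$ with
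\[
 \log(2s'D')=O(\kappa rN\log(4NsD)).
\]
The bound in Theorem~\ref{thm:erm} is polynomial in $rN$ and in this logarithm, which gives the result.
\end{proof}

\begin{corollary}\label{cor:convex}
Let $\mathcal M_1,\dots,\mathcal M_m$ be measurements on $n_0$ copies with outcomes in $\RR^r$. Suppose the outcome of $\mathcal M_i$ lies in an unknown convex set $Q_i$, except with probability $1/(2r+2)$. Then $n_0\poly(r)\log m\cdot\log(m/\delta)$ copies suffice to output a point of every $Q_i$, except with probability $\delta$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:uniform} to closed halfspaces, with $\eps=1/(4r+4)$. By the centerpoint theorem, there is a point $c_i$ such that every closed halfspace containing $c_i$ contains at least a $1/(r+1)$ fraction of $w_i$. Output this point. Every such halfspace has true probability at least $3/(4r+4)$.

Suppose $c_i\notin Q_i$. Then $c_i$ is outside the convex hull of the finitely many outcomes in $Q_i$, so some closed halfspace contains $c_i$ and none of those outcomes. That halfspace has probability at most $1/(2r+2)$, a contradiction.
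\end{proof}

\appendix

\section{The weak check (proof of Lemma~\ref{lem:vote})}\label{app:vote}

We use Lieb's triple matrix inequality \cite{Lie73}: for positive definite $A,B,C$,
\begin{equation}\label{eq:lieb}
 \tr e^{\ln A-\ln B+\ln C}\le\int_0^\infty\tr\bigl(A(B+u\Id)^{-1}C(B+u\Id)^{-1}\bigr)\,du .
\end{equation}
We also use the Gibbs variational principle: $\ln\tr e^H\ge\tr(\xi H)-\tr(\xi\ln\xi)$ for every Hermitian $H$ and every state $\xi$.

Index the $2m$ events $B_i$ and $\Id-B_i$ as $E_f$. The \emph{report} of $B_i$ is $\bs b_i$, and the report of $\Id-B_i$ is $1-\bs b_i$. On the instance $(\rho,f)$, let the loss be $\tr(\rho E_f)$ minus the expected report of $E_f$. By continuity it suffices to treat states of full rank. By Fact~\ref{fact:minimax}, it suffices to bound the expected loss under a finitely supported prior on pairs $(\rho_{\bs x},\bs f)$.

Let $p_x=\Pr[\bs x=x]$, and define
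\[
 S_t=\E\,\rho_{\bs x}^{\otimes t},\qquad
 \xi_{f,t}=\E[\rho_{\bs x}^{\otimes t}\mid\bs f=f],\qquad
 h_t(f)=\tr\bigl(\xi_{f,t}(\ln\xi_{f,t}-\ln S_t)\bigr).
\]
We have $h_0=0$. Since $\Pr[\bs f=f]\,\xi_{f,k}\le S_k$ and the logarithm is operator monotone, $\E h_k(\bs f)\le\ln(2m)$. So some $t<k$ satisfies
\begin{equation}\label{eq:increment}
 \E[h_{t+1}(\bs f)-h_t(\bs f)]\le\ln(2m)/k .
\end{equation}

Measure $t$ copies with the integral form of the PGM, whose elements are
\[
 M_y=\int_0^\infty(S_t+u\Id)^{-1}\,p_y\rho_y^{\otimes t}\,(S_t+u\Id)^{-1}\,du .
\]
These sum to $\Id$. On outcome $y$, set $\bs b_i=1$ with probability $\tr(\rho_yB_i)$. Given $\bs f=f$, the expected report is $\tr(\zeta_fE_f)$, where $\zeta_f=\sum_y\tr(\xi_{f,t}M_y)\,\rho_y$ is a state.

For $\lambda>0$, apply \eqref{eq:lieb} with $A=\xi_{f,t}\otimes e^{\lambda E_f}$, $B=S_t\otimes\Id$ and $C=S_{t+1}$. Its right side equals $\tr(\zeta_fe^{\lambda E_f})$. Bound its left side from below by the Gibbs principle with $\xi=\xi_{f,t+1}$. This gives
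\[
 \lambda\tr(\xi_{f,1}E_f)-\bigl(h_{t+1}(f)-h_t(f)\bigr)
 \le\ln\tr(\zeta_fe^{\lambda E_f})
 \le\lambda\tr(\zeta_fE_f)+\lambda^2/8 ,
\]
where the last step is Hoeffding's lemma. Averaging over $f$ and using \eqref{eq:increment}, the expected loss is at most $\ln(2m)/(k\lambda)+\lambda/8$. The choice $\lambda=\sqrt{8\ln(2m)/k}$ completes the proof. \qed

\section{Estimators that cannot share their data}\label{app:lower}

Classically, estimators that succeed with certainty on one draw can all be run on the same draw. The following example shows that the quantum analogue is false. In particular, the dependence on $r$ in Corollary~\ref{cor:convex} cannot be removed.

\begin{proposition}
For every $m\ge2$, there are an integer $r$, a finite family of $r$-qubit states, and $m$ single-copy measurements with outcomes in $\{0,1\}^r$, such that:
\begin{enumerate}
\item On each $\rho$ in the family, the outcome of the $j$th measurement lies with certainty in an axis-parallel box $Q_j(\rho)\subseteq\RR^r$.
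\item Every measurement on fewer than $m$ copies has, for some $\rho$ in the family, probability less than $0.01$ of outputting a point of every $Q_j(\rho)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Choose $m$ orthonormal bases of $\CC^2$ whose $2m$ rank-one projectors $\psi_{j,b}$, for $b\in\{0,1\}$, are all distinct. The family consists of all products $\rho=\bigotimes_{a=1}^r\psi_{j_a,b_a}$. The $j$th measurement reads every qubit in basis $j$. Its outcome lies in
\[
 Q_j(\rho)=\{u\in[0,1]^r:\ u_a=b_a\text{ whenever }j_a=j\}.
\]

Let $n=m-1$ and draw $\rho$ uniformly from the family. After rounding, an answer specifies for each qubit $a$ a string $v_a\in\{0,1\}^m$. It is correct if $v_a(j_a)=b_a$ for all $a$. Put
\[
 S=\frac1{2m}\sum_{j,b}\psi_{j,b}^{\otimes n},\qquad
 W_v=\frac1{2m}\sum_j\psi_{j,1-v(j)}^{\otimes n}.
\]
The symmetric subspace of $(\CC^2)^{\otimes n}$ has dimension $m$. By the Vandermonde determinant, it is spanned by the $n$th tensor powers of any $m$ pairwise nonparallel vectors. So each $W_v$ is positive definite on this subspace, which contains the support of $S$. Hence there is an $\eta>0$, depending only on the bases, with $0\le S-W_v\le(1-\eta)S$ for all $v$.

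A measurement $M$ on $n$ copies therefore succeeds with probability
\[
 \sum_{v_1,\dots,v_r}\tr\Bigl(M(v_1,\dots,v_r)\bigotimes_{a=1}^r(S-W_{v_a})\Bigr)
 \le(1-\eta)^r\tr S^{\otimes r}=(1-\eta)^r .
\]
This is less than $0.01$ when $r$ is large.
\end{proof}

\end{document}
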